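\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OFF}{\mathsf{OFF}}
\newcommand{\OFFM}{\mathsf{OFFM}}
\newcommand{\ON}{\mathsf{ON}}

\title{Short Optimality Proofs for Transmitter-Receiver Energy Harvesting with Infinite Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A link is considered in which both ends run on harvested energy, stored in infinite batteries, and a given number of bits is to be delivered as early as possible. Satpathi, Nagda and Vaze solved the offline problem and showed that the best online competitive ratio is two. Short, self-contained proofs of both results are given, for a concave, unbounded rate function $g$ with $g(p)/p$ strictly decreasing to zero. Once a deadline is fixed, the receiver's arrivals alone determine an interval in which to transmit, and one summation by parts identifies the best power profile on it. The minimum finish time is then the first root of a scalar equation. The known characterization of the optimal policy without breaks, and the optimality of the known offline algorithms, follow for strictly concave $g$; the characterization is shown to need this hypothesis. The online lower bound is proved without numerical evaluation, for every message size, whenever $g$ is differentiable or strictly concave.
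\end{abstract}

\section{Introduction}
Scheduling for a transmitter powered by energy harvesting (EH) is well understood. Yang and Ulukus \cite{YU} showed that the fastest offline policy follows a string pulled taut below the harvested energy curve, a picture also familiar from deadline scheduling \cite{ZM}. Minimizing the finish time was related to maximizing the throughput by a deadline in \cite{TY,OTYUY,RMA1}. In the online case, a $2$-competitive algorithm was given in \cite{V}, and the ratio $2$ was shown to be optimal in \cite{ZZN}; see also \cite{RMA2}.

Satpathi, Nagda and Vaze \cite{SNV}, extending \cite{NSV}, let the receiver harvest energy too. The receiver draws a fixed power while it is \textit{on}, so a policy must now choose when to transmit as well as at what power. For infinite batteries, their main result has two parts. Offline, they characterize the optimal policy for one receiver arrival, and prove that their algorithms $\OFF$ (one arrival) and $\OFFM$ (many arrivals) are optimal \cite[Theorems 1--3]{SNV}. Online, they show that their algorithm $\ON$ always takes less than twice the optimal time, and that no online algorithm has a better ratio \cite[Theorems 4, 5]{SNV}. We reprove all five theorems. Their finite battery model is not considered here.

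Most of the work in \cite{SNV} lies in the offline part, of which we know no other proof. It takes twelve lemmas and uses the results of \cite{YU}. The number of bits is held fixed, and two policies are compared by deforming one into the other while tracking both ends of the transmission. Many receiver arrivals are then reduced to one.

We hold the deadline fixed instead. The best start time is then given by a formula, \eqref{eq:a} below, that involves neither the transmitter nor the rate function. A single comparison lemma solves the problem for any number of receiver arrivals (Section \ref{sec:main}), and convexity of $g(p)/p$, which the deformation argument uses, is not needed. The offline theorems of \cite{SNV} follow as consequences (Sections \ref{sec:single} and \ref{sec:multi}). For these we assume that $g$ is strictly concave. This is used tacitly in \cite{SNV}, and Remark \ref{rem:strict} shows that the characterization is false without it.

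The tools are all known. Closing the breaks of a policy by delaying its pieces is the idea of \cite[Lemma 2]{SNV}, and the start times $O_i$ of that paper are the values of \eqref{eq:a} at the receiver's arrival epochs. The taut string is from \cite{ZM,YU}, the summation by parts is the usual proof of Karamata's inequality \cite{K}, and the passage from deadlines to finish times by continuity follows \cite{OTYUY,RMA1}. What we add is the observation that, with \eqref{eq:a}, these tools suffice.

For the online upper bound (Section \ref{sec:online}) we keep the key inequality of \cite{SNV} and only shorten its proof. For the lower bound we use two inputs with a common beginning, as in \cite{V,SNV}, and the observation from \cite{SNV} that an input with no slack dictates the power. Our two inputs dictate different powers, which forces the algorithm to stay silent and gives the ratio in closed form.

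\section{System Model}
The transmitter receives energy $\cE_i>0$ at the epochs $0=\tau_0<\tau_1<\cdots$. The receiver's energy is measured by the \textit{on} time it buys, and it receives $\Gamma_i>0$ units at the epochs $0=r_0<r_1<\cdots$. A bounded interval contains finitely many epochs. Put
\[
\cE(t)=\sum_{\tau_i\le t}\cE_i,\qquad \Gamma(t)=\sum_{r_i\le t}\Gamma_i,\qquad \cE(0^-)=0 .
\]

Power $p$ gives rate $g(p)$. Throughout, $g$ is concave, increasing and unbounded, $g(0)=0$, and $h(p)=g(p)/p$, the number of bits per unit energy, decreases strictly to $0$ as $p\to\infty$. This covers the rate functions of \cite{SNV}, where $h$ is also convex: a positive convex function that decreases to $0$ does so strictly.

A policy $\{\bm p,\bm s,N\}$ uses power $p_i\ge0$ on $[s_i,s_{i+1})$, where $0\le s_1<\cdots<s_{N+1}$ and $p_1,p_N>0$. It starts at $s_1$ and finishes at $s_{N+1}$. Policies with the same power profile are identified. The receiver is \textit{on} exactly when the power is positive. Let $U(t)$, $C(t)$ and $B(t)$ be the energy spent, the \textit{on} time used and the bits sent by time $t$. A policy is \emph{admissible} if
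\[
U(t)\le\cE(t)\quad\text{and}\quad C(t)\le\Gamma(t)\qquad\text{for all }t\ge0 .
\]
A \emph{solution} is an admissible policy that sends the required $B_0>0$ bits, and it is \emph{optimal} if no solution finishes earlier. We consider only inputs that have a solution.

As $U$ is continuous, $U\le\cE$ implies $U(t)\le\cE(t^-)$. Call $t$ \emph{tight} if $U(t)=\cE(t^-)$. A policy is \emph{unbroken} if every $p_i$ is positive. It is \emph{taut} if
\[
U\le\cE,\qquad 0<p_1\le\cdots\le p_N,\qquad s_2,\dots,s_{N+1}\text{ are tight}.
\]

The function $\phi(E,L)=Lg(E/L)=Eh(E/L)$ is strictly increasing in both arguments and tends to $0$ as $L\to0$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\text{energy at most $E$ and \textit{on} time at most $L$ carry at most $\phi(E,L)$ bits.}
\end{equation}

\section{OPTIMAL OFFLINE POLICY}\label{sec:main}
For a deadline $T\ge0$, define
\begin{equation}\label{eq:a}
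a(T)=\sup_{0\le t\le T}\,\bigl(t-\Gamma(t)\bigr)^+ .
\end{equation}
Let $T>0$, so that $a(T)\le(T-\Gamma_0)^+<T$. An admissible policy is \textit{off} for at least $t-\Gamma(t)$ during $[0,t]$, hence for at least $a(T)$ during $[0,T]$. That is,
\begin{equation}\label{eq:ontime}
C(T)\le T-a(T).
\end{equation}
Conversely, the receiver can stay \textit{on} throughout $[a(T),T]$, since $t-a(T)\le\Gamma(t)$ there.

Let $X_T$ be the policy on $[a(T),T]$ whose energy curve $U$ is the lower convex hull of $(a(T),0)$ and the points $(t,\cE(t^-))$, where $t$ is $T$ or a transmitter epoch in $(a(T),T)$. Its slopes are positive because $\cE_0>0$. For $t\in[a(T),T)$, if $t'>t$ is the next of these abscissae, then $U(t)\le U(t')\le\cE(t'^-)=\cE(t)$. So $X_T$ is taut and admissible. Let $F(T)$ be the number of bits it sends, and let $F(0)=0$.

The next lemma shows that no admissible policy sends more by time $T$.

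\begin{lemma}\label{lem:compare}
Let $X$ be a taut policy that starts at $a(T)$ and finishes at $T$. Every admissible policy $Y$ has $B_Y(T)\le B_X(T)$. If $g$ is strictly concave, and $Y$ is unbroken and finishes at $T$, then equality holds only for $Y=X$.
\end{lemma}
\begin{proof}
Discard the part of $Y$ after $T$, and slide its transmitting pieces to the right, in order, until they are contiguous and end at $T$. This preserves $B_Y(T)$ and does not increase $U_Y$ anywhere. By \eqref{eq:ontime}, $Y$ now transmits only within $[a(T),T]$. Let $y(t)$ be its power.

Write $X=\{\bm p,\bm s,N\}$ and $D=U_Y-U_X$. Then $D(s_1)=0$, and $D(s_i)\le0$ for $i\ge2$ by tightness. Let $\lambda_i$ be the right derivative of $g$ at $p_i$, and put $\lambda_{N+1}=0$. By concavity, $\lambda_1\ge\cdots\ge\lambda_{N+1}$ and $g(y)-g(p_i)\le\lambda_i(y-p_i)$ for all $y\ge0$. Integrating and summing by parts,
\[
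B_Y(T)-B_X(T)\le\sum_{i=1}^N\lambda_i\bigl(D(s_{i+1})-D(s_i)\bigr)
=\sum_{i=1}^N(\lambda_i-\lambda_{i+1})D(s_{i+1})\le0 .
\]
For strictly concave $g$, the first inequality is strict unless $y=p_i$ on each $[s_i,s_{i+1})$. An unbroken $Y$ that finishes at $T$ is not moved by the sliding, so equality forces $Y=X$.
\end{proof}

This is enough to solve the offline problem, for any number of receiver arrivals.

\begin{theorem}\label{th:main}
The equation $F(T)=B_0$ has a least root $T^*$, and $X^*=X_{T^*}$ is optimal. If $g$ is strictly concave, then $X^*$ is the only unbroken optimal policy, and every taut solution that starts at $a(T)$ and finishes at $T$ is $X^*$ delayed by $T-T^*$.
\end{theorem}
\begin{proof}
For $0\le T'<T$,
\[
F(T')\le F(T)\le F(T')+\phi\bigl(\cE(T),T-T'\bigr).
\]
The first inequality is Lemma \ref{lem:compare}. For the second, split $X_T$ at $T'$, and apply Lemma \ref{lem:compare} to the earlier part and \eqref{eq:jensen} to the later part. Hence $F$ is continuous. If a solution finishes at $T$, then $F(T)\ge B_0$ by Lemma \ref{lem:compare}. Since $F(0)=0$, the least root $T^*$ exists and $T^*\le T$. As $X^*$ is a solution, it is optimal.

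Now let $g$ be strictly concave, let $X$ be a taut solution on $[a(T),T]$, and let $Y$ be unbroken and optimal. Delayed by $T-T^*$, the policy $Y$ is still admissible, finishes at $T$ and sends $B_0$ bits. By Lemma \ref{lem:compare} it equals $X$. Taking $X=X^*$ gives uniqueness, and taking $Y=X^*$ gives the last claim.
\end{proof}

{\it Discussion:} For a fixed deadline the two nodes decouple: the receiver determines the interval, and the transmitter determines the powers on it. Each value of the nondecreasing function $F$ costs one convex hull, so $T^*$ can be found to any accuracy by bisection. The next two sections serve only to recover the offline results in the form given in \cite{SNV}.

\section{SINGLE ENERGY ARRIVAL AT THE RECEIVER}\label{sec:single}
Suppose that the receiver gets only $\Gamma_0$, so that $a(T)=(T-\Gamma_0)^+$. The characterization in \cite{SNV} refers to an epoch $\tau_q$, which we define first.

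Let $\tau_n$ be the first epoch with $\phi(\cE(\tau_n),\Gamma_0)\ge B_0$. A solution that finishes at $T$ spends at most $\cE(T^-)$, so by \eqref{eq:jensen}, $\tau_n$ exists and $\tau_n<T$. Let $p_c\ge\cE(\tau_n)/\Gamma_0$ solve $\cE(\tau_n)h(p_c)=B_0$. Let $Z$ be the earliest policy that spends $\cE(\tau_n)$ at the constant power $p_c$ and obeys $U\le\cE$. It occupies $[R,S]$, where
\[
R=\max_{k\le n}\Bigl(\tau_k-\frac{\cE(\tau_k^-)}{p_c}\Bigr),\qquad
S=R+\frac{\cE(\tau_n)}{p_c}\le R+\Gamma_0 .
\]
Let $\tau_q$ be the first epoch attaining this maximum. Then $Z$ is a solution, $\tau_q\ge R$ is tight for $Z$, and, since $q\le n$,
\begin{equation}\label{eq:q}
\text{every solution finishes after }\tau_q .
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{SNV}}]\label{th:structure}
Let $g$ be strictly concave, and let the receiver have one arrival. An admissible unbroken policy is optimal if and only if it can be written as $\{\bm p,\bm s,N\}$ with
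\begin{align}
&\textstyle\sum_{i=1}^N g(p_i)(s_{i+1}-s_i)=B_0;\label{c1}\\
&p_1\le\cdots\le p_N;\label{c2}\\
&s_2,\dots,s_N\text{ transmitter epochs, and }s_2,\dots,s_{N+1}\text{ tight};\label{c3}\\
&s_{N+1}-s_1=\Gamma_0\text{ if }s_1>0,\quad\text{and}\quad s_{N+1}\le\Gamma_0\text{ if }s_1=0;\label{c4}\\
&\tau_q\in\bm s,\text{ with }\tau_q\text{ tight}.\label{c5}
\end{align}
\end{theorem}
\begin{proof}
With $T=s_{N+1}$, conditions \eqref{c1}--\eqref{c4} describe a taut solution $X$ on $[a(T),T]$. By Theorem \ref{th:main}, $X$ is $X^*$ delayed by some $\delta\ge0$. Suppose \eqref{c5} holds. Then $s_1\le\tau_q<T$ by \eqref{eq:q}, and $\delta>0$ would give
\[
U_X(\tau_q)<U_X(\tau_q+\delta)=U_{X^*}(\tau_q)\le\cE(\tau_q^-),
\]
contrary to tightness. So $X=X^*$.

Conversely, an unbroken optimal policy equals $X^*$, which satisfies \eqref{c1}--\eqref{c4} by construction. Since $T^*\le S$, it starts at $s_1=(T^*-\Gamma_0)^+\le R$. Compare its energy curve $U$ with the line $\ell(t)=p_c(t-R)$. We have $\ell(s_1)\le0=U(s_1)$, and $\ell(s_i)\le U_Z(s_i)\le\cE(s_i^-)=U(s_i)$ for $i\ge2$. By linearity, $\ell\le U$ on $[s_1,T^*]$. This interval contains $\tau_q$, where $\ell(\tau_q)=\cE(\tau_q^-)$. So $\tau_q$ is tight, and can be listed in $\bm s$.
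\end{proof}

\begin{remark}\label{rem:strict}
Admissibility and the absence of breaks are standing conventions in \cite{SNV}. We have also made explicit the tightness in \eqref{c5}, which is how \cite[Lemma 6]{SNV} states that condition, and strict concavity. Both are needed. Take $\cE_0=\cE_1=\tau_1=\Gamma_0=2$ and $B_0=2g(2)$. Then $\tau_q=2$, and $Z$, with power $2$ on $[1,3]$, satisfies \eqref{c1}--\eqref{c5}. Delayed to $[2,4]$, it fails only the tightness of $\tau_q$, and is not optimal. Next, let $g(p)$ equal $2\sqrt p$ on $[0,1]$, $1+p$ on $[1,4]$, and $4\sqrt p-3$ beyond. This $g$ meets all the assumptions listed in \cite{SNV}. Yet $Z$ is not optimal, since power $4/3$ on $[1/2,2]$ followed by power $4$ on $[2,5/2]$ also sends $B_0=6$ bits.
\end{remark}

We turn to Algorithm $\OFF$ of \cite{SNV}. In geometric terms it has the following three phases. All tight transmitter epochs in $(s_1,s_{N+1})$ are listed in $\bm s$, and the \emph{duration} is $s_{N+1}-s_1$.
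\begin{itemize}
\item INIT\_POLICY takes $Z$ if $S$ is tight for $Z$. Otherwise it follows $Z$ until $\tau_q$, and sends the remaining bits by the fastest unbroken policy that ignores the receiver.
\item PULL\_BACK repeats the following motion while $s_1>0$ and the duration is below $\Gamma_0$. Lower $p_1$ and raise $p_N$, so that $s_1$ and $s_{N+1}$ move earlier, keeping fixed $s_2,\dots,s_N$, the energy of each piece, and the total number of bits. Stop when an epoch inside the first or last piece becomes tight, or $s_1$ reaches $0$, or the last piece shrinks to a point and is dropped.
\item QUIT acts if the last motion took the duration above $\Gamma_0$. It goes back along that motion to a position where the duration equals $\Gamma_0$.
\end{itemize}
A piece with energy $e$ and power $p$ carries $e\,h(p)$ bits, so the motion is well defined and continuous when $N\ge2$.

\begin{theorem}[{\cite[Theorem 2]{SNV}}]\label{th:off}
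For strictly concave $g$ and one receiver arrival, $\OFF$ returns $X^*$.
\end{theorem}
\begin{proof}
We claim that the policy is always taut, sends $B_0$ bits and satisfies \eqref{c5}. This is clear if INIT\_POLICY takes $Z$. Otherwise, apply Theorem \ref{th:main} from the origin $\tau_q$ with unlimited receiver time. The new tail is taut, starts at $\tau_q$ and finishes by $S$. Its first piece ends at a time $s$ with $U(s)=\cE(s^-)\ge U_Z(s)$, and so has power at least $p_c$. Thus the claim holds initially, with duration at most $\Gamma_0$.

Each motion begins at a solution with $s_1>0$. Then $s_1$ is not tight, so \eqref{c5} and \eqref{eq:q} give $\tau_q\in\{s_2,\dots,s_N\}$. Hence $N\ge2$ and the motion preserves \eqref{c5}. By design it preserves the order of the powers, the number of bits and $U\le\cE$. The finish time stays tight, because the total energy spent is unchanged while $\cE(s_{N+1}^-)$ cannot grow. This proves the claim.

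Every motion but the last adds an epoch before $S$ to $\{s_2,\dots,s_N\}$ or removes one, and a removed epoch never again precedes the finish time. So the algorithm stops. Its output satisfies \eqref{c4} by the stopping rule and QUIT, and Theorem \ref{th:structure} applies.
\end{proof}

\section{MULTIPLE ENERGY ARRIVALS AT THE RECEIVER}\label{sec:multi}
Let $O_i$ be the earliest time $x\ge0$ from which the receiver can stay \textit{on} for a period $\Gamma(r_i)$. The constraint $C(t)\le\Gamma(t)$ is then automatic for $t\ge r_i$, and reads $x\ge t-\Gamma(t)$ for $t<r_i$. Hence $O_i=a(r_i)$. If $r_i$ is the last arrival, put $r_{i+1}=O_{i+1}=\infty$.

Let $P_i$ be the problem in which the receiver's only arrival is $\Gamma(r_i)$, at time $O_i$. Its solutions are solutions of the original problem and, after a delay, of $P_{i+1}$. Moving the origin to $O_i$, Algorithm $\OFF$ finds the unbroken optimal policy $W_i$ of $P_i$. Algorithm $\OFFM$ of \cite{SNV} runs through the solvable $P_i$ in order, and returns the first $W_i$ that starts by $O_{i+1}$.

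\begin{theorem}[{\cite[Theorem 3]{SNV}}]
For strictly concave $g$, $\OFFM$ returns an optimal policy.
\end{theorem}
\begin{proof}
Choose $k$ with $r_k\le T^*<r_{k+1}$. Then $X^*$ starts at $a(T^*)\in[O_k,O_{k+1}]$ and is \textit{on} for at most $\Gamma(r_k)$. So it is a solution of $P_k$, and $W_k=X^*$ by uniqueness. Hence $\OFFM$ stops at some $j\le k$, and we may assume $j<k$. The unbroken policy $W_j$ starts by $O_{j+1}\le O_k\le a(T^*)$ and finishes no earlier than $T^*$, so its interval contains that of $X^*$. Thus $X^*$ is a solution of $P_j$ as well, and $W_j$ finishes by $T^*$.
\end{proof}

\section{ONLINE ALGORITHM}\label{sec:online}
An online algorithm $A$ knows only the arrivals so far. Its competitive ratio is the supremum of $T_A/T^*$ over inputs that have a solution, where $T_A$ is its finish time, taken as $\infty$ if it never finishes.

Algorithm $\ON$ of \cite{SNV} waits until the first time $t_0$ with $\phi(\cE(t_0),\Gamma(t_0))\ge B_0$. From then until it finishes, it uses the power $l=l(t)$ at which the stored energy would carry exactly the remaining bits:
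\begin{equation}\label{eq:on}
\bigl(\cE(t)-U(t)\bigr)\,h(l)=B_0-B(t).
\end{equation}
Between transmitter arrivals $l$ is constant, since both sides fall at rate $g(l)$. An arrival lowers $h(l)$, so $l$ is nondecreasing. Therefore
\begin{equation}\label{eq:rest}
T_{\ON}-t\le\frac{B_0-B(t)}{g(l(t))}\le\frac{\cE(t)}{l(t)},\qquad t_0\le t<T_{\ON}.
\end{equation}
As $l(t_0)\ge\cE(t_0)/\Gamma(t_0)$, the total \textit{on} time is at most $\Gamma(t_0)$. Also $U\le\cE$ by \eqref{eq:on}, so $\ON$ is admissible.

\begin{theorem}[{\cite[Theorem 4]{SNV}}]\label{th:upper}
On every input that has a solution, $T_{\ON}<2T^*$.
\end{theorem}
\begin{proof}
Let $t$ be the last arrival epoch of either node strictly before $T^*$, and let $E=\cE(t)$. An optimal policy spends energy at most $E$ and is \textit{on} for at most $\min\{\Gamma(t),T^*\}$. By \eqref{eq:jensen}, $t_0\le t$ and $B_0\le E\,h(E/T^*)$.

Suppose that $\ON$ has not finished by $t$, and let $l=l(t)$. Its earlier powers were at most $l$, so $B(t)\ge U(t)h(l)$. With \eqref{eq:on} this gives $E\,h(l)\le B_0\le E\,h(E/T^*)$. Hence $l\ge E/T^*$, and \eqref{eq:rest} yields $T_{\ON}\le t+T^*<2T^*$.
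\end{proof}

The next theorem shows that the factor $2$ cannot be lowered. It covers every rate function allowed in \cite{SNV}, because a corner of the concave function $g$ would contradict the convexity of $h$.

\begin{theorem}[{cf.\ \cite[Theorem 5]{SNV}}]
Let $g$ be strictly concave, or differentiable on $(0,\infty)$. For every $B_0>0$, every online algorithm has competitive ratio at least $2$. Hence $\ON$ is an optimal online algorithm.
\end{theorem}
\begin{proof}
If $g$ is strictly concave, let $p=1$. Otherwise let $p$ be the largest power with $g'(p)=g'(1)$, which exists because $g'$ is continuous, positive and tends to $0$. Fix an integer $m\ge2$, and define $w>0$ and $p'>p$ by
\[
B_0=mw\,g(p)=(m-1)w\,g(p').
\]
By the choice of $p$, supporting lines of $g$ at $p$ and at $p'$ touch $g$ at no common positive power.

Consider two inputs. In both, energy $pw$ and receiver time $w$ arrive at each of the times $0,w,\dots,(m-2)w$. At time $t_1=(m-1)w$, input $\sigma$ has one more such pair of arrivals, while input $\sigma'$ has only a transmitter arrival, which brings the total energy to $(m-1)wp'$. Nothing arrives later. Power $p$ on $[0,mw]$ solves $\sigma$, and power $p'$ on $[t_1,2t_1]$ solves $\sigma'$.

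In each input, the total energy $E$ and total receiver time $L$ satisfy $\phi(E,L)=B_0$. So a solution uses all of both, and attains equality in Jensen's inequality. It can therefore transmit only at powers where $g$ touches its supporting line at $E/L$. This ratio is $p$ for $\sigma$ and $p'$ for $\sigma'$, so no positive power is usable on both inputs.

An online algorithm acts identically on $\sigma$ and $\sigma'$ before $t_1$. If it finishes on both, it must thus be silent until $t_1$. On $\sigma$ it then still needs \textit{on} time $mw$, so
\[
\frac{T_A}{T^*}\ge\frac{(m-1)w+mw}{mw}=2-\frac1m .
\]
Let $m\to\infty$.
\end{proof}

{\it Discussion:} The inequality $E\,h(l)\le B_0$ in the proof of Theorem \ref{th:upper} is \cite[Lemma 14]{SNV}, where it is proved by induction over the arrivals. The lower bound in \cite{SNV} needs only one receiver arrival, but it takes a logarithmic $g$, varies $B_0$, and evaluates the ratio numerically. The inputs above use many arrivals, and in return give an explicit bound for fixed $g$ and $B_0$.

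\section{Conclusions}
With infinite batteries and a fixed deadline $T$, an EH receiver affects the offline problem only through the start time $a(T)$. One comparison inequality and the intermediate value theorem then give an optimal policy for any number of receiver arrivals. For strictly concave rates, the equality case also gives the structure theorem and the optimality of the algorithms of \cite{SNV}. Both the sliding step and the waiting phase of $\ON$ rely on storing energy without limit, so these proofs do not apply to finite batteries.

\end{document}
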